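# A Short Proof of the Regret Bound for Adaptive Contextual Learning in Unit Commitment

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the regret bound of Lee, Tekin, van der Schaar, and Lee for AP-CLUC, a contextual learning algorithm for unit commitment with bounded costs and a net-load distribution that is Lipschitz in the context. The original proof controls the estimated costs of all schedules through a union bound, Hoeffding's inequality, and a tail integral. We observe that the error in comparing any two schedules is an integral of one and the same function of a scalar, so a variance computation suffices. This yields the published constants, with the random numbers of hypercubes replaced by their expectations. Like the original proof, ours uses a condition on the discretized schedules. We show that the bound can fail without it, give a simple test for it, and bound the regret when it fails. Under this condition, a smaller splitting parameter gives regret $O(T^{(D+1)/(D+2)})$ in context dimension $D$.**

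***Index Terms*—Contextual learning, unit commitment, microgrids, regret bound, newsvendor problem.**

## I. Introduction

A microgrid operator must commit thermal units before the demand and the renewable output are known. Lee, Tekin, van der Schaar, and Lee [1] proposed AP-CLUC to make this unit commitment (UC) decision without a prior model. The algorithm refines a partition of the context space as data arrive, and in each cell it selects the discretized schedule with the least average past cost. Their main result, [1, Theorem 1], bounds its regret.

Partitioning a context space is a well-established technique. In [2], it is used for online convex optimization with full information, and in [3], [4], adaptive partitions are used with bandit feedback. The analysis in [1], which is the only proof of the theorem that we know, treats schedules much like the arms of a bandit. It bounds the error of each schedule by Hoeffding's inequality, takes a union bound over exponentially many schedules, and integrates the resulting tail.

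A separate line of work studies the data-driven newsvendor problem [5]–[8]. There, it is standard to write the cost as an integral of the distribution function [7, Sec. 2] and to bound the regret of empirical minimization by a distance between distributions [8]. The expected $L^1$ error of an empirical distribution function is classically bounded by integrating its standard deviation; see [9], and [10] for dependent data.

We borrow both ideas. Load shedding and curtailment together form a newsvendor cost in the total output, and no other part of the UC cost is uncertain. Hence, the schedules never need to be counted. Table I compares the two proofs.

**TABLE I. Comparison of the Proofs ($J$ Units, a Level $l$ Hypercube With $n$ Visits)**

| | Proof in [1] | This proof |
|---|---|---|
| Quantity controlled | Maximum of $2^{J(l+1)}$ errors | One integral over an interval |
| Probabilistic tools | Union bound, Hoeffding, tail integral | Variance, Cauchy–Schwarz |
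| Estimation term | $\pi 2^{J(l+1)+1/2}\sqrt n$ | $2\sqrt n$ |
| Contexts depending on past outcomes | Not addressed | Covered by the same computation |

This paper makes three contributions.

- We prove the bound of [1] from first principles, under the discretization inequality that is used in its original proof. One identity gives both the Lipschitz lemma and the estimation bound.
- We show that this inequality, which [1] asserts to hold always, can fail, and that the theorem as printed can fail with it. We give a bound that is valid without the inequality, and a test for when it holds.
- We obtain an estimation term that does not depend on the number of schedules. Under the same inequality, this permits a better regret exponent.

Sections II and III set out the model and the regret. Section IV presents the identity, the algorithm, and the bound. Section V examines the discretization, and Section VI concludes. The appendices contain the proofs and invoke no result from [1].

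## II. System Model

We use the model analyzed in [1], with no scheduling delay. There are $J$ units, and an action is
$$a=(\mathbf u,\mathbf p)\in\mathcal A=\{0,1\}^J\times\prod_{j=1}^J[p_j^{\min},p_j^{\max}],$$
where $\mathbf u$ holds the on/off states and $\mathbf p$ holds the nonnegative outputs. Write $P_a=\sum_jp_j$ and $\bar p=\max_j(p_j^{\max}-p_j^{\min})$.

The unit status $\mathbf s$ determines a nonempty feasible set $\mathcal A(\mathbf s)$ through three constraints. The minimum up and down times fix some of the $u_j$. The ramp limits confine each $p_j$ to a closed interval. The spinning reserve requires
$$\sum_j u_j(p_j^{\max}-p_j)\ge SR. \tag{1}$$

The extended context $\mathbf z\in\mathcal Z\subseteq[0,1]^D$ includes the bounded down times, which take finitely many values. The net load $\omega\in[\omega_-,\omega_+]$ is the demand minus the renewable output. The operating cost is
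$$\begin{aligned}C(a,\mathbf z,\omega)={}&\sum_j\big(C_j^{(0)}u_j+C_j^{(1)}p_j+C_j^{(2)}p_j^2\big)+C_{su}(\mathbf u,\mathbf z)\\&+LSP\,[\omega-P_a]^++PCP\,[P_a-\omega]^+ .\end{aligned}\tag{2}$$
Its terms are the fuel, start-up, shedding, and curtailment costs. All coefficients are nonnegative, and $C_{su}$ depends on $\mathbf z$ only through the down times. As in [1], costs are normalized so that $0\le C\le1$. We put $\kappa=LSP+PCP$.

In period $t=0,1,\dots$, the operator sees $\mathbf z_t$ and $\mathbf s_t$, chooses $\hat a_t\in\mathcal A(\mathbf s_t)$, and then sees $\omega_t$. Let $\mathcal F_t$ contain everything that precedes the observation of $\omega_t$. Given $\mathcal F_t$, the net load $\omega_t$ has distribution function $F_{\mathbf z_t}$. The contexts may depend on the past in any way. We need only the following consequence of [1, Assumption 1].

*Assumption 1:* There is an $L_x$ such that $|F_{\mathbf z}(y)-F_{\mathbf z'}(y)|\le L_x\|\mathbf z-\mathbf z'\|$ for all $\mathbf z$, $\mathbf z'$, and $y$.

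## III. Unit Commitment Problem

Let $c(a,\mathbf z)$ be the mean of $C(a,\mathbf z,\omega)$ under $F_{\mathbf z}$. The benchmark action $a_t^*$ minimizes $c(\cdot,\mathbf z_t)$ over the continuous set $\mathcal A(\mathbf s_t)$. The regret is
$$R(T)=\mathbb E\sum_{t=0}^Tr_t,\qquad r_t=c(\hat a_t,\mathbf z_t)-c(a_t^*,\mathbf z_t)\in[0,1]. \tag{3}$$
Conditioning on $\mathcal F_t$ shows that this agrees with [1, eq. (12)].

## IV. Adaptively Partitioned Contextual Learning

### A. Why Is One Dimension Enough?

Since $[\omega-P]^+=\omega-P+[P-\omega]^+$ and $[P-\omega]^+=\int_{-\infty}^P\mathbb I(\omega\le y)\,dy$, we can write
$$C(a,\mathbf z,\omega)=g(a,\mathbf z)+LSP\,\omega+\kappa\int_{-\infty}^{P_a}\mathbb I(\omega\le y)\,dy, \tag{4}$$
where $g$ is the fuel and start-up cost minus $LSP\,P_a$. If $\mu_{\mathbf z}$ is the mean of $F_{\mathbf z}$, averaging gives
$$c(a,\mathbf z)=g(a,\mathbf z)+LSP\,\mu_{\mathbf z}+\kappa\int_{-\infty}^{P_a}F_{\mathbf z}(y)\,dy. \tag{5}$$
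The middle terms cancel when two actions are compared. The error in the comparison is therefore $\kappa$ times an integral of $\mathbb I(\omega\le y)-F_{\mathbf z}(y)$, and the actions affect only the limits of integration.

This integral receives contributions only from the possibly empty interval
$$I=\Big[\sum_jp_j^{\min},\sum_jp_j^{\max}\Big]\cap[\omega_-,\omega_+].$$
Let $a^-$ and $a^+$ be actions with all outputs minimal and maximal, respectively. By (4) and the normalization, the length of $I$ satisfies
$$\kappa|I|=C(a^+,\mathbf z,\omega_-)-C(a^+,\mathbf z,\omega_+)-C(a^-,\mathbf z,\omega_-)+C(a^-,\mathbf z,\omega_+)\le2. \tag{6}$$

### B. Algorithm Description of AP-CLUC

We consider the version covered by [1, Theorem 1], which makes all virtual updates and does not reuse experience. Its splitting parameter $\rho$ is a positive integer, and its discretization parameter is $m_A(l)=2^l$.

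A *level $l$ hypercube* is a dyadic subcube of $[0,1]^D$ with side $2^{-l}$. A *level $l$ grid action* has outputs
$$p_j\in\big\{p_j^{\min}+i\,2^{-l}(p_j^{\max}-p_j^{\min}):i=1,\dots,2^l\big\}.$$
Let $\bar{\mathcal A}(\mathbf s,l)$ be the set of feasible level $l$ grid actions. Initially, only $[0,1]^D$ is active. Period $t$ proceeds as follows.

1. Find the active hypercube $Q$ that contains $\mathbf z_t$, and let $l$ be its level. We call $t$ a *visit* to $Q$ and a period *of level $l$*.
2. Choose $\hat a_t\in\bar{\mathcal A}(\mathbf s_t,l)$ to minimize the average of $C(a,\mathbf z_\tau,\omega_\tau)$ over the earlier visits $\tau$ to $Q$. On the first visit, the choice is arbitrary.
3. After the $2^{\rho l}$th visit, replace $Q$ by its $2^D$ children.

If $\bar{\mathcal A}(\mathbf s_t,l)$ is empty, a case that the algorithm in [1] leaves undefined, any feasible action may be used. Let $K_l(T)$ be the number of level $l$ hypercubes activated by time $T$.

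### C. Regret Bound for AP-CLUC

The constant $L$ in the bound is a Lipschitz constant of the expected cost.

*Lemma 1:* There is an $L>0$ such that
$$|c(a,\mathbf z)-c(a,\mathbf z')|\le L\|\mathbf z-\mathbf z'\|,\qquad |c(a,\mathbf z)-c(a',\mathbf z)|\le L\|a-a'\|$$
for all $\mathbf z,\mathbf z'$ and all $a,a'$ with the same on/off vector. The second inequality holds with the constant
$$L_a=\sum_j\phi_j+\kappa\sqrt J,\qquad\text{where }\phi_j=C_j^{(1)}+2C_j^{(2)}p_j^{\max}.$$

*Proof:* Given in Appendix A. ∎

Fix any such $L$. Call a period $t$ of level $l$ *regular* if some $b\in\bar{\mathcal A}(\mathbf s_t,l)$ satisfies
$$c(b,\mathbf z_t)\le c(a_t^*,\mathbf z_t)+L\bar p\sqrt J\,2^{-l}. \tag{7}$$
By Lemma 1, this holds whenever a feasible grid action with the benchmark's on/off vector lies within $\bar p\sqrt J\,2^{-l}$ of $a_t^*$. The proof in [1] uses (7) in every period [1, eq. (14)]. Let $B(T)$ be the expected number of periods $t\le T$ that are not regular.

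*Theorem 1:* Let $T\ge1$, $l_T=\lceil(\log_2T)/\rho\rceil+1$, and $\gamma=2L\sqrt D+L\bar p\sqrt J$.

(a) For every positive integer $\rho$,
$$R(T)\le1+B(T)+\sum_{l=1}^{l_T}\mathbb E[K_l(T)]\Big[\gamma2^{(\rho-1)l}+2^{\rho l/2+1}+1\Big]. \tag{8}$$

(b) If $\rho=2(J+1)$ and every period of level greater than $J$ is regular, then
$$R(T)\le\sum_{l=1}^{l_T}\mathbb E[K_l(T)]\Big[2^{l(2J+1)}\big(2L\sqrt D+2^{J+\frac12}+L\bar p\sqrt J\big)+1\Big]. \tag{9}$$

*Proof:* Given in Appendix B. ∎

*Remark 1:* Inequality (9) is [1, Theorem 1]. We write $\mathbb E[K_l(T)]$ because the counts are random in general; for a fixed context sequence, the expectation can be removed. The computation in [1] ends with a factor $\pi$ that its statement omits, and it does not account for period $0$. Our proof gives the constants as stated and includes that period.

*Corollary 1:* For every integer $\rho\ge2$ and every context process,
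$$R(T)\le B(T)+O\big(T^{\frac{D+\rho-1}{D+\rho}}\big).$$
Moreover, $B(T)=O(1)$ if all periods above some fixed level are regular.

*Proof:* Given in Appendix C. ∎

The choice $\rho=2(J+1)$ recovers the exponent of [1, Corollary 1]. The choice $\rho=2$, which is the value used in the simulations of [1], gives the smaller exponent $(D+1)/(D+2)$, familiar from [2].

## V. Feasibility of the Discretized Actions

### A. Why a Condition Is Needed

In [1], inequality (7) is justified by the convexity of the feasible outputs. However, a convex set can miss every grid.

Take $J=2$, outputs in $[1,2]$, $SR=1$, and ramp limits and minimum up/down times equal to $1$. Let $C_1^{(0)}=C_2^{(0)}=1/2$, and let all other costs vanish. The benchmark runs one unit at output $1$ and pays $1/2$. Grid outputs exceed $1$, so (1) forces AP-CLUC to run both units. This is feasible at every level $l\ge1$ and costs $1$.

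Thus $R(T)\ge T/2$, while the right side of (9) is $o(T)$ by Appendix C. The theorem of [1] is therefore false if no condition on the grid is imposed.

### B. When the Condition Holds

In this example, the grid excludes the benchmark's on/off vector altogether. For the constant chosen in [1, Appendix A], which satisfies $L\ge L_a$, this is the only way in which (7) can fail.

*Lemma 2:* Let $L\ge L_a$. A period $t$ of level $l$ is regular if some action in $\bar{\mathcal A}(\mathbf s_t,l)$ has the same on/off vector as $a_t^*$.

*Proof:* Given in Appendix D. ∎

For instance, let $L\ge L_a$ and suppose that the ramp limits never bind. Put $W(\mathbf u)=\sum_ju_j(p_j^{\max}-p_j^{\min})$. The benchmark's vector satisfies $W(\mathbf u)\ge SR$, and its lowest grid outputs leave the reserve $(1-2^{-l})W(\mathbf u)$. Hence, all periods above a fixed level are regular unless $SR$ equals one of the finitely many values $W(\mathbf u)$.

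The system in [1, Table II] has four units with outputs between 50 and 100 kW and ramp limits that never bind. With a reserve of 10% of their capacity, every period of level $l\ge3$ is regular. The hypothesis of Theorem 1(b) then holds.

## VI. Conclusion and Future Work

The uncertain part of the UC cost depends on the schedule only through its total output. This reduces the analysis of AP-CLUC to a variance computation, which proves the bound of [1] under a discretization condition that cannot simply be dropped. Experience reuse, partial virtual updates, and network constraints are not covered here and remain to be analyzed.

## Appendix A: Proof of Lemma 1

We have $\mu_{\mathbf z}=\omega_+-\int_{\omega_-}^{\omega_+}F_{\mathbf z}(y)\,dy$, and $F_{\mathbf z}=F_{\mathbf z'}$ outside $[\omega_-,\omega_+]$. By Assumption 1, each of the last two terms of (5) is Lipschitz in $\mathbf z$ with constant $\kappa(\omega_+-\omega_-)L_x$. The term $g$ depends on $\mathbf z$ only through finitely many down-time vectors, so it is also Lipschitz, uniformly in $a$.

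For fixed $\mathbf u$, the fuel cost in (2) has slope between $0$ and $\phi_j$ in $p_j$, and the last two terms together are $\kappa$-Lipschitz in $P_a$. Since $|P_a-P_{a'}|\le\sqrt J\|a-a'\|$, the constant $L_a$ suffices. ∎

## Appendix B: Proof of Theorem 1

Fix a hypercube $Q$ of level $l\ge1$, put $n=2^{\rho l}$, and consider only periods $t\le T$. Let $V$ be the event that $Q$ is visited. For $k\ge1$, let $v_{\tau,k}$ be the indicator that period $\tau$ is one of the first $k$ visits to $Q$, and define
$$S_k(y)=\sum_{\tau=0}^Tv_{\tau,k}\big(\mathbb I(\omega_\tau\le y)-F_{\mathbf z_\tau}(y)\big).$$
This vanishes outside the event $V$, and also for $y\notin[\omega_-,\omega_+]$.

*One visit:* Suppose that the $(k+1)$th visit occurs in a regular period $t$. Let $a=\hat a_t$, and take $b$ from (7). Summing (4) and (5) over the first $k$ visits $\tau$ gives
$$\sum_\tau\big[c(a,\mathbf z_\tau)-c(b,\mathbf z_\tau)\big]=\sum_\tau\big[C(a,\mathbf z_\tau,\omega_\tau)-C(b,\mathbf z_\tau,\omega_\tau)\big]+\kappa\int_{P_a}^{P_b}S_k(y)\,dy .$$
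The sum on the right is nonpositive by the choice of $a$. Since $Q$ has diameter $\sqrt D\,2^{-l}$, each summand on the left is at least $c(a,\mathbf z_t)-c(b,\mathbf z_t)-2L\sqrt D\,2^{-l}$ by Lemma 1. Dividing by $k$ and adding (7), we obtain
$$r_t\le\gamma2^{-l}+\frac\kappa k\int_I|S_k(y)|\,dy. \tag{10}$$

*The variance:* Since $v_{\tau,k}$ is $\mathcal F_\tau$-measurable, the terms of $S_k(y)$ are martingale differences with conditional variance at most $v_{\tau,k}/4$. They are orthogonal, and $\sum_\tau v_{\tau,k}\le k\,\mathbb I(V)$, so $\mathbb E[S_k(y)^2]\le k\,\mathbb P(V)/4$. By Cauchy–Schwarz,
$$\mathbb E|S_k(y)|\le\sqrt{\mathbb P(V)\,\mathbb E[S_k(y)^2]}\le\mathbb P(V)\sqrt k/2 .$$
By (6), the last term of (10) has expectation at most $\mathbb P(V)/\sqrt k$.

The first visit contributes at most $1$, there are at most $n$ visits, and $\sum_{k<n}k^{-1/2}\le2\sqrt n$. The expected regret from the regular visits to $Q$ is therefore at most
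$$\mathbb P(V)\big[\gamma n2^{-l}+2\sqrt n+1\big]. \tag{11}$$

*Part (a):* The probabilities $\mathbb P(V)$ of the level $l$ hypercubes sum to at most $\mathbb E[K_l(T)]$. A visit at level $l\ge1$ is preceded by $2^{\rho(l-1)}$ visits to the parent, so $2^{\rho(l-1)}\le T$ and $l\le l_T$. Period $0$ is the only period of level $0$. It contributes at most $1$, as does each period that is not regular. Summing (11) gives (8).

*Part (b):* Now $n=2^{(2J+2)l}$. If $l>J$, all visits are regular, so we use (11) and $2\sqrt n\le2^J2^{(2J+1)l}$. If $1\le l\le J$, the expected regret in $Q$ is trivially at most $n\,\mathbb P(V)$, and $n\le2^J2^{(2J+1)l}$.

Summing as before bounds the regret of periods $1,\dots,T$ by the right side of (9) with $2^J$ in place of $2^{J+1/2}$. Since $K_1(T)\ge1$, restoring $2^{J+1/2}$ adds at least $(\sqrt2-1)2^{3J+1}>1$, which covers period $0$. ∎

## Appendix C: Proof of Corollary 1

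For $\rho\ge2$, the brackets in (8) and (9) are $O(2^{(\rho-1)l})$. Counting all hypercubes gives $K_l(T)\le2^{Dl}$, and counting the visits to their parents gives $K_l(T)\le2^D(T+1)2^{-\rho(l-1)}$.

Let $m=\lceil(\log_2T)/(D+\rho)\rceil$. Use the first bound for $l\le m$ and the second for $l>m$. The sums in (8) and (9) are then
$$O\big(2^{(D+\rho-1)m}+T2^{-m}\big)=O\big(T^{\frac{D+\rho-1}{D+\rho}}\big).$$
Finally, at most $2^{(D+\rho)l}$ periods have level $l$, which proves the claim about $B(T)$. ∎

## Appendix D: Proof of Lemma 2

Write $a_t^*=(\mathbf u,\mathbf p)$ and $h=\bar p\,2^{-l}$, so that every grid step is at most $h$. Among the feasible grid actions with on/off vector $\mathbf u$, choose $b=(\mathbf u,\mathbf q)$ with $\mathbf q$ nearest to $\mathbf p$.

Suppose that $|q_j-p_j|>h$ for some $j$, and move $q_j$ one step toward $p_j$. The new value lies strictly between $q_j$ and $p_j$, so it is on the grid and obeys the ramp limit. The new action is nearer to $a_t^*$, so it must violate (1). This forces $u_j=1$ and $q_j<p_j$. Since $\mathbf p$ satisfies (1), it also forces $\sum_iu_iq_i>\sum_iu_ip_i-h$.

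Consequently, $q_j\le p_j+h$ for all units, and $q_j\ge p_j-h$ for all off units. The on units either all satisfy $q_j\ge p_j-h$ or together fall short by less than $h$. In both cases, $|P_b-P_{a_t^*}|\le Jh$. The slope bounds of Appendix A now give
$$c(b,\mathbf z_t)-c(a_t^*,\mathbf z_t)\le h\sum_j\phi_j+\kappa Jh\le L_a\sqrt J\,h,$$
which implies (7). ∎
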